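\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Sun--Mo Consensus Theorem\\ for Multi-agent Systems under Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average consensus is exposed both to agents who corrupt the computation and to agents who spy on it. Sun and Mo combined decaying privacy noise with an attack detector whose threshold decays exponentially, but more slowly than the noise. For a symmetric consensus matrix satisfying a rank condition, they proved that consensus is reached almost surely when no alarm is raised, and they bounded its rate. We give a short, self-contained proof of this theorem. One inequality shows that the residual and the noise control how far each step departs from ordinary averaging. One scalar recursion then gives consensus and its rate together, with a bound at every time step. The same inequality is used to reprove their detectability criterion, which holds for almost all edge weights. It also shows that, for every symmetric consensus matrix, the rank condition in the consensus theorem can be weakened to the absence of undetectable inputs.
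\end{abstract}

\section{Introduction}

In average consensus, the agents of a network compute the mean of their initial values by repeatedly averaging with their neighbors. Nobody supervises the whole network, and this leaves room for two kinds of misbehavior. A ``malicious'' agent alters its own updates. A ``curious'' agent uses the messages it receives to learn the initial values of others.

Each threat has its own literature. On the security side, Sundaram and Hadjicostis \cite{SH} related the number of malicious agents that a linear iteration can tolerate to the connectivity of the network. Pasqualetti, Bicchi and Bullo \cite{PBB} treated the detection of such agents as a problem about linear systems with unknown inputs. Residuals that eliminate the state from a window of outputs come from the parity-space method of Chow and Willsky \cite{CW}. For residuals produced by a state estimator, Sui et al.\ \cite{Sui} determined when the effect of a stealthy attack is bounded, and estimated it. On the privacy side, Mo and Murray \cite{MM} masked the messages with decaying noise that sums to zero.

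Liu, Ren and Mo \cite{LRM} considered the two threats together, using a detector based on state estimation. Sun and Mo \cite{SM} used a parity-space detector with threshold $c\rho^k$. Their main theorem \cite[Theorem 4.3]{SM} concerns a symmetric consensus matrix that satisfies a rank condition. It says that, almost surely, if no alarm is raised then consensus is reached at rate at most $\max\{\rho,|\lambda_2|,|\lambda_n|\}$.

This paper gives a simpler proof of that theorem. We know of no earlier proof other than the one in \cite{SM}, and ours differs from it in three ways.
(1) In \cite{SM} the attack is reconstructed from its share of the residual, by means of a rank lemma and a two-case argument by contradiction. We obtain the corresponding estimate, for attack and noise at once, by noting that $n+1$ consecutive zero outputs contain two runs of $n$ zeros.
(2) In \cite{SM} the noise is handled by Chebyshev's inequality, the Borel--Cantelli lemma, summation by parts and an auxiliary rate $\rho+\varepsilon$. We take one expectation.
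(3) In \cite{SM} the disagreement is split into three terms, and each is examined first for convergence and then for its rate. We use one scalar recursion.

The main contribution is the resulting proof, which consists of Lemma~\ref{lem:step} and the proof of Theorem~\ref{thm:main}. It uses nothing from Section~\ref{sec:detect}. That section reproves the detectability theorem \cite[Theorem 4.2]{SM}, including the two facts that \cite{SM} quotes from the literature. As a by-product, the rank condition in the consensus theorem can be replaced by the absence of undetectable inputs, with no genericity assumption (Corollary~\ref{cor}). The false alarm bound and the confidence interval of \cite{SM} are separate results and are not reproved here.

Section 2 sets up the network and the attacks, and Section 3 recalls the privacy mechanism. Section 4 contains the detector and all the proofs. Section 5 gives two examples, and Section 6 concludes.

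\medskip
\noindent\textbf{Notations:} $\mathbb{N}=\{0,1,2,\dots\}$. We write $\one$ for the all-ones vector and $e_i$ for the $i$th coordinate vector. The Euclidean norm and its operator norm are both written $\|\cdot\|$. A matrix $M$ has kernel $\ker M$, column space $\im M$ and Moore--Penrose pseudoinverse $M^+$.

\section{Problem Formulation}

The model and the detector are those of \cite{SM}.

\subsection{Average Consensus}

The agents $1,\dots,n$, with $n\ge2$, are the vertices of a connected undirected graph $G$. The \emph{weight matrix} $A=[a_{ij}]$ is real and symmetric, and its nonzero off-diagonal entries correspond to the edges of $G$. Ordinary averaging is the iteration $x(k+1)=Ax(k)$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. We assume throughout that $A$ is a consensus matrix, that is,
\begin{itemize}
\item[(A1)] $\lambda_1=1$ and $\lambda:=\max\{|\lambda_2|,|\lambda_n|\}<1$;
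\item[(A2)] $A\one=\one$.
\end{itemize}
Write $\overline{x}=\frac1n\one\one^\top x$ and $\Pi x=x-\overline{x}$, so that $\Pi$ is the orthogonal projection onto $\one^\perp$. Diagonalizing $A$ in an orthonormal basis gives
\begin{equation}\label{eq:contract}
\|\Pi Ax\|\le\lambda\|\Pi x\|\qquad\text{for all }x\in\mathbb{R}^n .
\end{equation}

\subsection{Attack Models}

The attackers are $p$ distinct agents $i_1,\dots,i_p$, unknown to the others. Put $B=[e_{i_1},\dots,e_{i_p}]$.

\emph{Malicious Attack:} At time $k$ the attackers add $Bu(k)$ to the update, where $u(k)\in\mathbb{R}^p$ is arbitrary. We allow $u$ to depend on the initial state and on the noise introduced below.

\emph{Curious Attack:} The attackers also try to recover the initial states of the other agents.

\section{Privacy Protection Against Curious Attackers}

\begin{algorithm}[\cite{MM}]
Fix $0<\varphi<1$, and let $v(0),v(1),\dots$ be independent standard Gaussian vectors in $\mathbb{R}^n$. Set
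\[
w(0)=v(0),\qquad w(k)=\varphi^kv(k)-\varphi^{k-1}v(k-1)\quad(k\ge1).
\]
At time $k$ the agents transmit and average the entries of $x(k)+w(k)$.
\end{algorithm}

With the attack included, the state evolves by
\begin{equation}\label{eq:x}
x(k+1)=A\bigl(x(k)+w(k)\bigr)+Bu(k).
\end{equation}
The privacy guarantees of the algorithm are proved in \cite{MM} and play no role here. All that the consensus theorem needs is the following consequence of $\mathbb{E}\|v(k)\|\le\sqrt n$:
\begin{equation}\label{eq:noise}
\mathbb{E}\|w(k)\|\le2\sqrt n\,\varphi^{k-1}\qquad(k\in\mathbb{N}).
\end{equation}

\section{Security Protection Against Malicious Attackers}

\subsection{Attack Detector}

Let agent $1$ be benign, with neighbors $j_1,\dots,j_{m-1}$. It observes
\begin{equation}\label{eq:y}
y(k)=C\bigl(x(k)+w(k)\bigr),\qquad C=[e_1,e_{j_1},\dots,e_{j_{m-1}}]^\top .
\end{equation}
Stack the values of $y$, $w$ and $u$ at times $k,\dots,k+n$ into vectors $Y_k$, $W_k$ and $U_k$. Then
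\begin{equation}\label{eq:window}
Y_k=\mathcal{O}_nx(k)+\mathcal{H}_nW_k+\mathcal{J}_nU_k .
\end{equation}
Here, with block indices $0\le i,j\le t$, the matrix $\mathcal{O}_t$ has block rows $CA^i$, the matrix $\mathcal{H}_t$ has blocks $CA^{i-j}$ for $j\le i$, and $\mathcal{J}_t$ has blocks $CA^{i-j-1}B$ for $j<i$. All other blocks are zero.

\begin{definition}[Residual Vector]
Let $\mathcal{P}=I-\mathcal{O}_n\mathcal{O}_n^+$, the orthogonal projection with kernel $\im\mathcal{O}_n$. The \emph{residual} is $r(k)=\mathcal{P}Y_k$. Fix $c>0$ and $\varphi<\rho<1$. We say that \emph{no alarm is triggered} if $\|r(k)\|\le c\rho^k$ for all $k\in\mathbb{N}$.
\end{definition}

The rank condition of \cite{SM} is
\begin{equation}\label{eq:R}
\rank\begin{bmatrix}\mathcal{O}_{n-1}&\mathcal{J}_{n-1}\end{bmatrix}-\rank\mathcal{J}_{n-1}=n. \tag{R}
\end{equation}
It says that the $n$ columns of $\mathcal{O}_{n-1}$ are independent modulo $\im\mathcal{J}_{n-1}$, that is, $\mathcal{O}_{n-1}\xi+\mathcal{J}_{n-1}U=0$ forces $\xi=0$. Call $z$ a \emph{noiseless trajectory} if $z(j+1)-Az(j)\in\im B$ at each step. Then \eqref{eq:R} is equivalent to the statement that every noiseless trajectory satisfies
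\begin{equation}\label{eq:zeros}
Cz(0)=\dots=Cz(n-1)=0\quad\Longrightarrow\quad z(0)=0 .
\end{equation}

\begin{lemma}[One-Step Estimate]\label{lem:step}
Assume \eqref{eq:R}. There is a constant $\kappa$, depending only on $A$, $B$ and $C$, such that for any initial state and any sequences $u$ and $w$, the system \eqref{eq:x}, \eqref{eq:y} satisfies
\begin{equation}\label{eq:step}
\|x(k+1)-Ax(k)\|\le\kappa\bigl(\|r(k)\|+\|W_k\|\bigr)\qquad(k\in\mathbb{N}).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $r(k)=0$ and $W_k=0$. Then $Y_k=\mathcal{O}_n\xi$ for some $\xi$, so
\[
z(j)=x(k+j)-A^j\xi\qquad(0\le j\le n)
\]
is a noiseless trajectory with $Cz(0)=\dots=Cz(n)=0$. Applying \eqref{eq:zeros} to the first $n$ and to the last $n$ of these zeros gives $z(0)=z(1)=0$. Hence $x(k+1)=A\xi=Ax(k)$.

In general, $(r(k),W_k)$ and $x(k+1)-Ax(k)$ are the images of $(x(k),W_k,U_k)$ under two matrices $F$ and $D$ that do not depend on $k$. We have just shown that $\ker F\subseteq\ker D$. Therefore $D=DF^+F$, and \eqref{eq:step} holds with $\kappa=\|DF^+\|$.
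\end{proof}

\begin{remark}
Lemma~\ref{lem:step} is an equivalent form of the input reconstruction in \cite[Eq.~(18)]{SM}. The principle that two consecutive states determine the input between them is classical. The gain lies in the direct proof and in the form \eqref{eq:step}, which never separates the attack from the noise.
\end{remark}

\subsection{Detectability}\label{sec:detect}

This subsection explains the meaning of \eqref{eq:R}. A reader interested only in the consensus theorem can go straight to Section~\ref{sec:consensus}.

\begin{definition}[Undetectable Input]
Let $u$ be an input that is not identically zero, and take $w\equiv0$. We call $u$ \emph{undetectable} if its output from some initial state equals, at all times, the output of the zero input from some initial state. We call $u$ \emph{undetectable by the attack detector} if its residual $\mathcal{P}\mathcal{J}_nU_k$ vanishes for all $k$.
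\end{definition}

By (A2), the edge weights determine $A$. ``Almost all'' refers to Lebesgue measure on these weights. The next two lemmas are known, and we include proofs for completeness. The first is the standard invariant subspace algorithm \cite{TSH}. The second follows from \cite[Corollary 1]{ZXGZ}, whose proof also uses induction along a spanning tree.

\begin{lemma}\label{lem:extend}
If a noiseless trajectory has $Cz(0)=\dots=Cz(n-1)=0$, then some noiseless trajectory starting at $z(0)$ stays in $\ker C$ forever.
\end{lemma}

\begin{proof}
Let $V_t$ be the subspace of states from which the first $t$ outputs can be made zero. Thus $V_0=\mathbb{R}^n$ and $V_{t+1}=\{\xi\in\ker C:A\xi\in V_t+\im B\}$. The chain decreases, and it is constant once two consecutive terms agree. Counting dimensions gives $V_n=V_{n+1}$. So from every state in $V_n\subseteq\ker C$, some input leads back into $V_n$.
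\end{proof}

\begin{lemma}\label{lem:generic}
For almost all edge weights, $\rank\mathcal{O}_{n-1}=n$.
\end{lemma}

\begin{proof}
The minor $\det[e_1,Ae_1,\dots,A^{n-1}e_1]$ of $\mathcal{O}_{n-1}^\top$ is a polynomial in the edge weights. It suffices to find one real weighting, with zero weights allowed, at which it is nonzero. If it vanishes, the orthogonal complement of these columns is nonzero and $A$-invariant, so some eigenvector of the Laplacian $L=I-A$ vanishes at vertex $1$.

We grow a positively weighted spanning tree whose Laplacian has no such eigenvector, starting from vertex $1$ alone. Let $L$ be the Laplacian of the current tree, and attach a leaf with weight $\varepsilon$. Suppose that for every $\varepsilon>0$ the new Laplacian has a unit eigenvector vanishing at vertex $1$. This vector is not constant, so its eigenvalue is nonzero and it is orthogonal to $\one$. A limit point as $\varepsilon\to0$ is a unit eigenvector of $L\oplus0$ that vanishes at vertex $1$ and is orthogonal to $\one$. It vanishes on the old tree by induction, and then at the leaf by orthogonality. This is impossible, so some $\varepsilon>0$ works.
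\end{proof}

\begin{theorem}[{\cite[Theorem 4.2]{SM}}]\label{thm:detect}
Consider the statements:
\begin{enumerate}
\item no input is undetectable;
\item no input is undetectable by the attack detector;
\item condition \eqref{eq:R} holds.
\end{enumerate}
One always has $3\Rightarrow2\Rightarrow1$. All three are equivalent when $\rank\mathcal{O}_{n-1}=n$, and hence for almost all edge weights.
\end{theorem}

\begin{proof}
($3\Rightarrow2$): If $w\equiv0$ and $r\equiv0$, then \eqref{eq:step} gives $Bu\equiv0$, so $u\equiv0$.

($2\Rightarrow1$): For an undetectable input, started at a suitable state, every $Y_k$ lies in $\im\mathcal{O}_n$. Its residual is therefore zero.

($1\Rightarrow3$): If \eqref{eq:zeros} fails, Lemma~\ref{lem:extend} gives a noiseless trajectory with nonzero initial state and identically zero output. Since $\rank\mathcal{O}_{n-1}=n$, its input is nonzero, and so is undetectable.

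The assertion about almost all weights is Lemma~\ref{lem:generic}.
\end{proof}

\subsection{Asymptotic Consensus and Error}\label{sec:consensus}

\begin{definition}[Convergence Rate]
The \emph{convergence rate} is $\varrho=\limsup_{k\to\infty}\|x(k)-\overline{x}(k)\|^{1/k}$.
\end{definition}

The last sentence of the following theorem is \cite[Theorem 4.3]{SM}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:R}, and let $q=\max\{\rho,|\lambda_2|,|\lambda_n|\}<1$. There is a random variable $K\ge0$ with finite mean, the same for all initial states and all attack inputs, such that whenever no alarm is triggered,
\begin{equation}\label{eq:main}
\|x(k)-\overline{x}(k)\|\le q^k\|x(0)-\overline{x}(0)\|+Kkq^{k-1}\qquad(k\in\mathbb{N}).
\end{equation}
In particular, almost surely on the event that no alarm is triggered, $x(k)-\overline{x}(k)\to0$ and $\varrho\le\max\{\rho,|\lambda_2|,|\lambda_n|\}$.
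\end{theorem}

\begin{proof}
By \eqref{eq:noise}, $\mathbb{E}\|W_j\|\le2(n+1)\sqrt n\,\varphi^{j-1}$. Since $\varphi<\rho$, the variable
\[
K=\kappa\Bigl(c+\sum_{j=0}^\infty\rho^{-j}\|W_j\|\Bigr)
\]
has finite mean, and so is finite almost surely. If no alarm is triggered, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:defect}
\|x(k+1)-Ax(k)\|\le K\rho^k .
\end{equation}
By \eqref{eq:contract}, the disagreement $d_k=\|\Pi x(k)\|$ then satisfies
\[
d_{k+1}\le\lambda d_k+K\rho^k\le qd_k+Kq^k .
\]
Thus $d_k/q^k$ grows by at most $K/q$ in each step, which is \eqref{eq:main}. When $K$ is finite, the right side of \eqref{eq:main} tends to $0$ and its $k$th root tends to $q$.
\end{proof}

\begin{corollary}\label{cor}
For every symmetric weight matrix satisfying (A1) and (A2), Theorem~\ref{thm:main} remains true if \eqref{eq:R} is replaced by the assumption that no input is undetectable.
\end{corollary}

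\begin{proof}
Condition \eqref{eq:R} was used only in the first paragraph of the proof of Lemma~\ref{lem:step}, to pass from $Cz(0)=\dots=Cz(n)=0$ to $x(k+1)=Ax(k)$. Apply Lemma~\ref{lem:extend} at $z(1)$ instead. It yields an input that begins with $u(k)$ and has identically zero output from $z(0)$. This input must be zero, since otherwise it would be undetectable. So $u(k)=0$, and as $w(k)=0$ we again get $x(k+1)=Ax(k)$.
\end{proof}

\begin{remark}[The Final Consensus Value]\label{rem:limit}
Almost surely on the event that no alarm is triggered, the state itself converges. Indeed, $\one^\top A=\one^\top$ and \eqref{eq:defect} give $\|\overline{x}(k+1)-\overline{x}(k)\|\le K\rho^k$. The accumulated noise $\sum_{j\le k}w(j)=\varphi^kv(k)$ tends to zero almost surely, because $\sum_k\varphi^k\|v(k)\|$ has finite mean. Multiplying \eqref{eq:x} by $\one^\top$ and summing over $k$ shows that every agent converges to
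\[
\frac1n\one^\top x(0)+e,\qquad\text{where } e=\frac1n\sum_{k=0}^\infty\one^\top u(k).
\]
This $e$ is the error estimated in \cite{SM}.
\end{remark}

\section{Numerical Examples}

The example of \cite{SM} is the cycle on the agents $1,2,3,4$, in that order, with agent $3$ as the attacker. Here \eqref{eq:zeros} can be checked by inspection. If $Cz(0)=0$, then $z(0)=te_3$ for some $t$, and $0=z_2(1)=a_{23}t$ forces $t=0$. So Theorem~\ref{thm:main} applies to every admissible weight matrix on this cycle. The simulation in \cite{SM} has initial average $0$ and attack $u(k)=-24\cdot0.2^k$. Remark~\ref{rem:limit} gives the limit $-24/(4\cdot0.8)=-7.5$, which is the value observed there.

For an example covered by Corollary~\ref{cor} but not by \eqref{eq:R}, take the tree with edges $\{1,2\}$, $\{1,3\}$, $\{3,4\}$, $\{3,5\}$, all of weight $1/4$, and let agent $2$ be the attacker. The matrix $A$ is stochastic and irreducible with positive diagonal, so (A1) holds. The eigenvector $e_4-e_5$ of $A$ lies in $\ker C$, so \eqref{eq:R} fails. Without noise, however,
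\[
u(k)=x_2(k+1)-\tfrac14x_1(k)-\tfrac34x_2(k)
\]
is determined by the outputs, so no input is undetectable.

\section{Conclusion}

Under the rank condition, or merely in the absence of undetectable inputs, a run that triggers no alarm departs from ordinary averaging by at most $K\rho^k$ at step $k$, where $K$ is almost surely finite. Averaging with a symmetric consensus matrix contracts the disagreement by the factor $\max\{|\lambda_2|,|\lambda_n|\}$. These two facts give the consensus theorem of Sun and Mo together with its rate.

\end{document}
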